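# Equilibrium Regret with Markov Policies: The Price of Avoiding the Curse of Multiagents Is $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator that learns an unknown general-sum Markov game should keep every policy it deploys close to equilibrium. This is measured by the **equilibrium regret**, the sum over $T$ episodes of the largest gain available to a deviating player. Optimistic value iteration deploys Markov policies and has regret of order $\sqrt T$, but its constant is exponential in the number of players. Algorithms that avoid this **curse of multiagents** give order $T^{2/3}$ by exploring first and then committing.

We prove that **no learner deploying Markov policies can combine the two advantages**. There are games with two states, two actions per player, and horizon and number of players polylogarithmic in $T$, on which every such learner has regret $T^{2/3}/\mathrm{polylog}(T)$. Hence $2/3$ is exactly the best exponent compatible with polynomial dependence on the size parameters. Moreover, for all large $T$, the constant in front of $\sqrt T$ must be exponential in a power of these parameters. The bounds are information-theoretic and hold already for coarse correlated equilibria.

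## I. Introduction

Multi-agent reinforcement learning models systems such as traffic networks, markets and shared platforms, in which many self-interested agents act on a common state. A coordinator often has to learn such a system while operating it. In each episode it recommends a joint policy, and each agent is free to ignore the recommendation. The policy thus faces one worst-case constraint per agent: no deviation should be profitable. These constraints matter during learning as much as after it.

Two kinds of guarantees are known for Markov policies. Optimistic value iteration [1] keeps the cumulative violation at order $\sqrt T$. It estimates a model for every joint action, so its bound grows exponentially with the number of players. A later line of work [2]–[7] finds an approximate equilibrium with polynomially many samples, but does not control the policies that collect those samples. Charging these episodes in full gives a cumulative violation of order $T^{2/3}$.

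To see why exploration is hard here, consider a ride-hailing platform that tests a new afternoon plan. Even if that plan is nearly an equilibrium, it changes how much each driver gains by staying on the road. The morning plan may then stop being an equilibrium. Repairing it takes further experiments, each of which disturbs the hours before it.

We therefore ask: *can a learner that deploys Markov policies $\pi^1,\dots,\pi^T$ attain the $\sqrt T$ rate without the curse of multiagents?* For $m$ players, horizon $H$, $S$ states and $A$ actions per player, the goal would be

$$
\mathbb E\sum_{t=1}^T \max_{i\in[m]}\Big(\sup_{\pi_i'}J_i(\pi_i',\pi^t_{-i})-J_i(\pi^t)\Big)\le \mathrm{poly}(m,H,S,A,\log T)\,\sqrt T, \tag{1}
$$

where $J_i$ is the expected return of player $i$. To our knowledge, this question has remained open. We answer it in the negative and determine the exponent that must replace $1/2$.

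**Main Contributions.**

1. We prove a regret lower bound of $\min\{T^{2/3},\,2^{D/4}\sqrt T\}/\mathrm{poly}(D)$ for every $T$, on games whose size parameters are polynomial in $D$. It applies to randomized learners with unlimited computation that observe all actions and rewards.
2. We deduce that $2/3$ is the optimal exponent of $T$ under polynomial dependence on $m,H,S,A$. Allowing an exponential additive term in (1) does not restore the $\sqrt T$ rate.
3. We construct games in which an equilibrium is easy to find, but a learner that stays near equilibrium must solve exponentially many separate estimation problems to reach one.

### A. Related Literature

**Equilibrium regret:** The cumulative gap of the deployed policies was studied for zero-sum Markov games in [8], and more recently for matrix games in [9]. The closest earlier work is [1], which bounds it by $\tilde O(\sqrt{H^4S^2A^mT})$ in general-sum games. We use the same metric and policy class. The lower bounds previously available for the correlated versions of this metric are inherited from single-agent problems. They have order $\sqrt T$ with polynomial constants.

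**Avoiding the curse of multiagents:** V-learning finds a non-Markov approximate equilibrium with polynomially many samples [2]–[4]. Markov coarse correlated equilibria were learned at rate $\epsilon^{-3}$ in [5] and at rate $\epsilon^{-2}$ in [6], [7]. The analysis in [7] bounds a sum of gaps over designated iterates, which excludes the exploratory episodes between them.

**Hardness results:** Exponential sample lower bounds are known for Nash equilibria [10], [3], for play against adversarial opponents [11], and for independent no-regret learning [12]. They do not apply to our learner, which controls and correlates all the players and can find an approximate equilibrium with polynomially many samples.

**Techniques:** Passing numbers between players through incentives is standard in equilibrium reductions [13], [5]. Forcing an algorithm along an exponentially long path goes back to [14]. We also use the oscillation of composed sawtooth maps [15], shifted grids [16], and a bandit change of measure [17]. The exponent $2/3$ is familiar from partial monitoring [18], where information must also be paid for.

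## II. Problem Formulation

We consider an episodic Markov game with $m$ players, $S$ states, at most $A$ actions per player, horizon $H$ and a fixed initial state. At step $h$, the state and the joint action determine the law of the next state and of the rewards $r_{i,h}\in[0,1]$.

A *Markov policy* $\pi$ specifies a distribution $\pi_h(\cdot\mid s)$ over joint actions for each step and state. The players' actions may be arbitrarily correlated within a step, and each step uses fresh randomness. Let $J_i(\pi)=\mathbb E_\pi\sum_h r_{i,h}$, and define

$$
\mathrm{Gap}(\pi)=\max_{i\in[m]}\Big(\sup_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi)\Big).
$$

Here player $i$ follows $\pi_i'$, while the others follow their marginal under $\pi$. A policy with $\mathrm{Gap}(\pi)\le\epsilon$ is an $\epsilon$-coarse correlated equilibrium (CCE).

**Difficulty of Exploring near Equilibrium:** In a zero-sum game, all equilibria of a subgame have the same value. One continuation equilibrium can thus replace another without disturbing earlier steps. In a general-sum game the values can differ, so each change of continuation may create a new game at the preceding step. Our construction makes this effect compound over the horizon.

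*Learning Metric:* In episode $t$, the learner selects a Markov policy $\pi^t$ using past observations and its own randomness. It executes $\pi^t$ and observes all states, joint actions and rewards. Its regret is

$$
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathrm{Gap}(\pi^t).
$$

In our games every gap is nonnegative, so violations never cancel across episodes.

*Known Upper Bounds:* We use two published results, only to show that the lower bound is tight. Both apply to games with known deterministic rewards and unknown transitions. Both algorithms execute a Markov policy in each episode.

- **(U1)** [1]. For any $p\in(0,1)$, optimistic value iteration satisfies $\sum_t\mathrm{Gap}(\pi^t)=O(\sqrt{H^4S^2A^mT\iota})$ with probability at least $1-p$, where $\iota$ is logarithmic in $H,S,A^m,T$ and $1/p$.
- **(U2)** [6], [7]. For any $\epsilon,p\in(0,1)$, a Markov $\epsilon$-CCE can be found with probability at least $1-p$ in $\mathrm{poly}(m,H,S,A,\log\frac1{\epsilon p})/\epsilon^2$ episodes.

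## III. The Relay Game

Fix $T\ge1$ and an integer $D$ larger than an absolute constant. Set

$$
H=3D(D+1)+1,\quad L=30D,\quad R=60LH^2,\quad G=H^2+1,\quad n=H^3,
$$

$$
\varepsilon=\frac2R,\qquad \lambda=L\varepsilon=\frac1{30H^2},\qquad \kappa=\frac1{8H^3R}.
$$

The parameters that depend on $T$ are

$$
K=\min\{2^{D/2},T^{1/3}\},\qquad N=\lceil T/K\rceil,\qquad \delta=\frac1{8\sqrt N},\qquad \Delta=K\delta .
$$

Since $1\le K\le T^{1/3}$ and $T/K\le N\le 2T/K$, we have

$$
N\le T\le KN,\qquad \delta\le\Delta\le\tfrac18,\qquad N\Delta\ge\tfrac18\sqrt{KT},\qquad T\delta\ge\tfrac1{12}\sqrt{KT}. \tag{2}
$$

The game has two states, *live* and *dead*. It starts live. The dead state is absorbing and pays nothing, so everything below concerns the live state.

Each player has actions $\{0,1\}$ and is active at exactly one step. Its actions at other steps have no effect. Unspecified rewards are zero. Given the joint action, the rewards and the transition are independent.

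### A. Forecasts and Outputs

Define the nested index sets

$$
I_h=\{(j,l):h\le j\le l\le H\},\qquad I_{H+1}=\emptyset .
$$

For a vector whose coordinates include $I_h$, write $\|x\|_h=\max_{\nu\in I_h}|x_\nu|$. Empty maxima are zero.

Step $h$ has one *gatekeeper*, whose action is denoted by $b$. It also has one *forecaster* for each $\nu\in I_{h+1}$ and each threshold $\theta\in\{1/R,2/R,\dots,1\}$, with action $a_{\nu,\theta}$. The forecasters determine the *context*

$$
c\in\{0,1/R,\dots,1\}^{I_{h+1}},\qquad c_\nu=\frac1R\sum_\theta a_{\nu,\theta}.
$$

Let $\psi(x)=\mathrm{dist}(Lx,2\mathbb Z)$. This sawtooth map is $L$-Lipschitz and has range $[0,1]$. It attains both $0$ and $1$ on every closed interval of length $2/L$. The *output* $o\in[0,1]^{I_h}$ of step $h$ is

$$
o_\nu=c_\nu\ \ (\nu\in I_{h+1}),\qquad o_{h,l}=\psi(c_{h+1,l})\ \ (l>h),\qquad o_{h,h}=b. \tag{3}
$$

The game stays live with probability

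$$
q_h(a)=\frac{1+b}2-\frac1{4H}+\kappa\sum_{\nu,\theta}a_{\nu,\theta}\ \in\ \Big[\frac{1+b}2-\frac1{4H},\ \frac{1+b}2-\frac1{8H}\Big]. \tag{4}
$$

Forecaster $(\nu,\theta)$ of step $h$ receives $\kappa\theta(1-a_{\nu,\theta})$ at step $h$. If the game is live at step $h+1$, it then receives coordinate $\nu$ of that step's output.

The *defect* of a vector measures how far it is from obeying the sawtooth relations in (3):

$$
\mathrm{def}_h(x)=\max_{h\le j<l\le H}\big|x_{j,l}-\psi(x_{j+1,l})\big| .
$$

It is $2L$-Lipschitz with respect to $\|\cdot\|_h$. A context $c$ of step $h$ is *inconsistent* if

$$
\mathrm{def}_{h+1}(c)>\tau_h:=8\lambda(H+1-h).
$$

### B. Keys and Gates

Step $h$ also has $G$ *teams* of $n$ players each. The actions of team $g\in[G]$ form a string $y^g\in\{0,1\}^n$. Team $g$ partitions the contexts of step $h$ into *cells* according to the label

$$
\Big(\Big\lfloor\frac{Rc_\nu+5g}{5G}\Big\rfloor\Big)_{\nu\in I_{h+1}} .
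$$

Cells of different steps or teams are regarded as distinct. Each cell $B$ has a *key* $z(B)\in\{0,1\}^n$. The keys are the only unknown part of the game.

Let $B_g(c)$ be the cell of team $g$ containing $c$. Member $k$ of the team receives a Bernoulli reward. Its mean is $(1+\delta)/2$ if $y^g_k=z_k(B_g(c))$, and $(1-\delta)/2$ otherwise.

A joint action is *cleared* if $y^g=z(B_g(c))$ for some team $g$, or if $c$ is inconsistent. The gatekeeper receives $1/2$ for $b=0$. For $b=1$, which we call opening the gate, it receives a Bernoulli reward. The mean is $1/2+\Delta$ if the joint action is cleared, and $1/2-\Delta$ otherwise.

The number of players is $m\le H(H^2R+Gn+1)=O(D^{12})$.

### C. Why the Game Is Hard

We give an informal account here and the proofs in the Appendix.

In equilibrium, the forecasters report the mean output of the next step, a team plays the corresponding key, and the gate opens. A learner that ignores regret can force the gates open and learn one key per step, from the last step to the first. Each key takes about $N$ samples, and forcing a gate costs about $\Delta$ per episode. A learner that never finds the keys instead pays about $\delta$ per episode. By (2), both $N\Delta$ and $T\delta$ are at least of order $\sqrt{KT}$.

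To do better, the learner must reach step $h$ using keys that it has already learned. But the gate of step $h$ is part of the context of every earlier step. The keys needed while that gate is closed therefore differ from those needed once it opens. This doubles the work.

The learner could try to keep the gate open and drift slowly through neighboring cells. The sawtooth map turns a small drift into a large change of the earlier contexts, so the work doubles again. Finally, the learner could try to falsify the sawtooth relations at a rarely reached step. Inconsistent contexts clear the gates, so that step would then be reached often, and the falsification would be expensive.

## IV. Theoretical Results

Our main result is the following.

**Theorem 1.** *There are absolute constants $c_0>0$ and $D_0$ such that the following holds for all integers $D\ge D_0$ and $T\ge1$. For every learner that deploys Markov policies, there is a game with $S=A=2$, $H=O(D^2)$, $m=O(D^{12})$ and known transitions on which*

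$$
\mathrm{Reg}_T\ \ge\ c_0D^{-40}\min\big\{T^{2/3},\ 2^{D/4}\sqrt T\big\}.
$$

*The same statement holds for games with known deterministic rewards and unknown transitions, with $S=m+2$ and with $D^{-54}$ in place of $D^{-40}$.*

Taking $D=\lceil\frac23\log_2T\rceil$ for large $T$ gives regret $\Omega(T^{2/3}/\log^{40}T)$, with horizon $O(\log^2T)$ and $O(\log^{12}T)$ players. The correlated equilibrium gap is at least the CCE gap, so Theorem 1 also holds for that notion of regret.

Let $\mathrm{Reg}^*(\Lambda,T)$ be the minimax regret of learners deploying Markov policies, over games with known deterministic rewards and $m,H,S,A\le\Lambda$.

**Corollary 1.** *There is an absolute constant $C$ such that, for all sufficiently large $\Lambda$ and all $T\ge2$,*

$$
\Lambda^{-C}\min\big\{T^{2/3},\,2^{\Lambda^{1/13}}\sqrt T\big\}\ \le\ \mathrm{Reg}^*(\Lambda,T)\ \le\ (\Lambda\log T)^{C}\min\big\{T^{2/3},\,\Lambda^{\Lambda/2}\sqrt T\big\}.
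$$

*In particular, no learner deploying Markov policies has any of the following guarantees on all such games:*

1. *$\mathrm{Reg}_T\le\mathrm{poly}(\Lambda,\log T)\,T^{\beta}$ for a constant $\beta<2/3$;*
2. *$\mathrm{Reg}_T\le\mathrm{poly}(\Lambda,\log T)\sqrt T+\exp(\mathrm{poly}(\Lambda))$;*
3. *$\mathbb E\,\mathrm{Gap}(\pi^t)\le\mathrm{poly}(\Lambda)\,t^{-\beta}$ for all $t$, for a constant $\beta>1/3$.*

Thus both regimes of the known upper bounds are unavoidable. The exponent $2/3$ is exact. The degrees of the polynomials, and the power of $\Lambda$ inside the exponential, are not matched.

The Markov restriction enters through the independence of joint actions across steps. The theorem makes no claim about policies that remember earlier actions or carry shared randomness from one step to the next.

## V. Conclusions and Future Work

We showed that a learner deploying Markov policies in general-sum Markov games must accept either regret of order $T^{2/3}$ or a constant exponential in a power of the size parameters. Among such learners with polynomial dependence on these parameters, explore-then-commit has the optimal exponent.

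Our lower bound on the constant in front of $\sqrt T$ is $2^{\Omega(\sqrt H)}$, using $O(H^6)$ players. Determining its exact growth in $m$ and $H$ is a natural next step. Another is to identify classes of games in which changes of continuation cannot compound in this way.

## Appendix: Proofs

Put $M_0=8H^5R^3$ and $M=7HnRM_0$, so that $HM=O(D^{40})$.

Fix the keys and a Markov policy $\pi$. Let $p_h$ be the probability that the game is live at step $h$. By (4), $p_h/4\le p_{h+1}\le p_h$. Under $\pi_h(\cdot\mid\text{live})$, define:

- $v_h\in[0,1]^{I_h}$, the mean output, with $v_{H+1}$ the empty vector;
- $w_h$, the probability that $b=1$;
- $\gamma_h$, the probability that the joint action is cleared;
- $\alpha_h$, the probability that the context is not *accurate*, where $c$ is accurate if $\|c-v_{h+1}\|_{h+1}\le\varepsilon$.

We call $u=v_1$ the *signature* of $\pi$. Lemmas 1–3 concern a single policy, and we abbreviate $\mathrm{Gap}=\mathrm{Gap}(\pi)$.

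**Lemma 1.** *Two contexts in the same cell differ by at most $5G/R$ in each coordinate. At every step, some team has a single cell containing all accurate contexts.*

*Proof.* The first claim follows from the definition of the labels.

For the second, fix a coordinate $\nu$. Over accurate contexts, $Rc_\nu$ ranges over at most five consecutive integers. The label of team $g$ changes between $x-1$ and $x$ only when $x\equiv-5g\pmod{5G}$. Such an $x$ is a multiple of $5$ and determines $g$. Hence coordinate $\nu$ splits the accurate contexts for at most one team. There are at most $H^2<G$ coordinates, so some team is not split. ∎

**Lemma 2.** *We have $\mathrm{Gap}\ge0$, and for every $h$,*

$$
p_h\alpha_h\le M_0\,\mathrm{Gap}, \tag{5}
$$

$$
w_h\le2\gamma_h+\frac{\mathrm{Gap}}{\Delta p_h},\qquad 1-w_h\le2(1-\gamma_h)+\frac{\mathrm{Gap}}{\Delta p_h}. \tag{6}
$$

*Moreover, if $\mathrm{Gap}\le\delta/(2M)$, then $p_H\ge1/2$.*

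*Proof.* We consider deviations in which a player of step $h$ takes a fixed action. Such a deviation changes neither $p_h$ nor $v_{h+1}$.

*Forecasters.* Since $\pi$ is Markov, the expected return of forecaster $(\nu,\theta)$, given the live state and the joint action $a$ at step $h$, is

$$
\kappa\theta(1-a_{\nu,\theta})+q_h(a)\,v_{h+1,\nu}.
$$

By (4), this depends on its own action only through $\kappa a_{\nu,\theta}(v_{h+1,\nu}-\theta)$. Deviating to $a^*_{\nu,\theta}=\mathbf 1\{v_{h+1,\nu}\ge\theta\}$ gives

$$
0\le p_h\,\kappa\,|v_{h+1,\nu}-\theta|\,\Pr(a_{\nu,\theta}\ne a^*_{\nu,\theta})\le\mathrm{Gap}.
$$

Suppose all forecasters with $|v_{h+1,\nu}-\theta|\ge1/R$ play $a^*_{\nu,\theta}$. Then $|c_\nu-v_{h+1,\nu}|\le2/R$ for every $\nu$, so $c$ is accurate. A union bound over at most $H^2R$ forecasters gives $p_h\alpha_h\le H^2R^2\,\mathrm{Gap}/\kappa$, which is (5).

*Gatekeeper.* Deviating to $b=0$ gives

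$$
p_h\Delta\big(\Pr(b=1,\text{ not cleared})-\Pr(b=1,\text{ cleared})\big)\le\mathrm{Gap}.
$$

The difference in parentheses is at least $w_h-2\gamma_h$. This is the first inequality in (6). Deviating to $b=1$ gives the second in the same way.

*Teams.* By Lemma 1, choose a team $g$ and a cell $B$ of that team containing all accurate contexts. Member $k$ can deviate to $z_k(B)$, so

$$
p_h\delta\big(\Pr(c\text{ accurate},\ y^g_k\ne z_k(B))-\alpha_h\big)\le\mathrm{Gap}.
$$

A union bound over $k$, followed by (5), gives

$$
p_h(1-\gamma_h)\le p_h\alpha_h+n\big(p_h\alpha_h+\mathrm{Gap}/\delta\big)\le3nM_0\,\mathrm{Gap}/\delta .
$$

By (6) and $\delta\le\Delta$, we get $p_h(1-w_h)\le7nM_0\,\mathrm{Gap}/\delta$. If $\mathrm{Gap}\le\delta/(2M)$, this is at most $1/(2H)$. Then (4) gives

$$
p_h-p_{h+1}\le\frac{p_h(1-w_h)}2+\frac1{4H}\le\frac1{2H}.
$$

Summing over $h<H$ shows that $p_H\ge1/2$. ∎

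**Lemma 3.** *Suppose $\mathrm{Gap}\le\Delta p_h/M$. Then $\alpha_h\le\varepsilon$, and no accurate context of step $h$ is inconsistent. Moreover,*

$$
\|u-v_{h+1}\|_{h+1}\le2H\varepsilon,\qquad |u_{h,h}-w_h|\le\tfrac1{40},\qquad \mathrm{def}_h(u)\le\tfrac1{10}. \tag{7}
$$

*Proof.* Write $d_j=\mathrm{def}_j(v_j)$, so that $d_{H+1}=0$. Since the defect is $2L$-Lipschitz, every accurate context $c$ of step $j$ satisfies

$$
|\mathrm{def}_{j+1}(c)-d_{j+1}|\le2\lambda. \tag{8}
$$

Consider any step $j$ with $p_j\ge p_h/8$. By (5) and $8M_0/M\le\varepsilon$,

$$
\alpha_j\le\varepsilon,\qquad \frac{\mathrm{Gap}}{\Delta p_j}\le\varepsilon. \tag{9}
$$

The context of step $j$ therefore satisfies $\mathbb E\|c-v_{j+1}\|_{j+1}\le2\varepsilon$. We claim that

$$
\|v_j-v_{j+1}\|_{j+1}\le2\varepsilon,\qquad d_j\le d_{j+1}+4\lambda. \tag{10}
$$

The first inequality holds because $v_j$ equals $\mathbb Ec$ on $I_{j+1}$. It implies that the error in each sawtooth relation within $I_{j+1}$ grows by at most $4\lambda$. For a new relation, the two quantities being compared are $\mathbb E\psi(c_{j+1,l})$ and $\psi(\mathbb Ec_{j+1,l})$. Both lie within $2\lambda$ of $\psi(v_{j+1,(j+1,l)})$. This proves (10).

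Next we show that

$$
d_{h+1}\le\tau_h-2\lambda. \tag{11}
$$

Suppose not. We prove by induction on $j=h+1,\dots,H+1$ that

$$
d_j>\tau_{j-1}-2\lambda,\qquad p_j\ge\frac{p_h}4\Big(1-\frac1{2H}\Big)^{j-h-1}. \tag{12}
$$

The case $j=h+1$ is immediate. Assume (12) for some $j\le H$. Then $p_j\ge p_h/8$, so (10) gives

$$
d_{j+1}>\tau_{j-1}-6\lambda=\tau_j+2\lambda .
$$

By (8), every accurate context of step $j$ is inconsistent. Hence $1-\gamma_j\le\alpha_j$. From (6) and (9) we get $1-w_j\le3\varepsilon$, and then (4) gives

$$
p_{j+1}\ge p_j\Big(1-\frac{3\varepsilon}2-\frac1{4H}\Big)\ge p_j\Big(1-\frac1{2H}\Big).
$$

This completes the induction. At $j=H+1$, (12) says $0>6\lambda$, a contradiction. So (11) holds. By (8), no accurate context of step $h$ is inconsistent.

Finally, (9) and (10) apply to every $j\le h$. Summing the first inequality in (10) gives $\|u-v_{h+1}\|_{h+1}\le2H\varepsilon$ and $\|u-v_h\|_h\le2H\varepsilon\le1/40$. Coordinate $(h,h)$ of $v_h$ is $w_h$. Also, by (10) and (11),

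$$
\mathrm{def}_h(u)\le d_h+4H\lambda\le\tau_h+2\lambda+4H\lambda\le14H\lambda\le\tfrac1{10}.
$$

This proves (7). ∎

We now fix a learner and draw all keys independently and uniformly. A superscript $t$ marks quantities associated with $\pi^t$.

An episode *visits* a cell $B$ of step $h$ if it is live at step $h$ with a context in $B$. A cell is *mature* in episode $t$ if at least $N$ earlier episodes visited it. Let $f^t_h$ be the probability, under $\pi^t_h(\cdot\mid\text{live})$, that some team $g$ plays $z(B_g(c))$ while $B_g(c)$ is not mature.

**Lemma 4.** *We have $F:=\mathbb E\sum_{t,h}p^t_hf^t_h\le2^{-D}N$.*

*Proof.* For a cell $B$, let $W_B$ count those of its first $N$ visits on which its team plays $z(B)$. Then $F\le\sum_B\mathbb EW_B$.

Fix $B$. Stop the interaction after the episode containing the $N$th visit to $B$, or after episode $T$ if there is no such visit. Let $\mathbb P$ be the joint law of the keys and the stopped transcript. Let $\mathbb Q$ be the corresponding law in a modified game, where playing $z(B)$ in $B$ does not count towards clearing. We use the inequality

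$$
\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac{1-x}2\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1+x}2\big)\Big)=x\log\frac{1+x}{1-x}\le3x^2,\qquad 0\le x\le\tfrac12. \tag{13}
$$

Under $\mathbb Q$, the key $z(B)$ affects only its team's rewards on visits to $B$. These rewards can be generated as follows. Draw copies $\xi^1,\dots,\xi^N$ of $z(B)$, flipping each bit independently with probability $(1-\delta)/2$. On the $j$th visit, pay member $k$ the reward $\mathbf 1\{y_k=\xi^j_k\}$, where $y$ is the team's string. The stopped transcript is then a function of these copies and of independent randomness.

By (13) and Pinsker's inequality, the best guess of one bit of $z(B)$ from the copies succeeds with probability at most

$$
\tfrac12+\tfrac12\sqrt{3N\delta^2/2}\le0.6 .
$$

The $n$ bits, together with their copies, are independent. Thus any guess of the whole key succeeds with probability at most $\rho=0.6^n$. It follows that $\mathbb E_{\mathbb Q}W_B\le N\rho$.

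The two games differ only in the gatekeeper's reward, and only on visits counted by $W_B$. The chain rule and (13) give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le12\Delta^2N\rho$. Since $0\le W_B\le N$ and $\Delta^2N=K^2/64$, Pinsker's inequality yields

$$
\mathbb E_{\mathbb P}W_B\le N\rho+N\sqrt{6\Delta^2N\rho}\le2NK\sqrt\rho .
$$

There are at most $HG(R+1)^{H^2}=\exp(O(H^2\log H))$ cells. On the other hand, $\sqrt\rho=\exp(-\Omega(H^3))$ and $K\le2^{D/2}$. Summing over cells proves the claim for large $D$. ∎

Call episode $t$ *sound at step $h$* if

$$
p^t_h\ge2^{-D},\qquad \mathrm{Gap}(\pi^t)\le\frac{\Delta p^t_h}M,\qquad f^t_j\le\frac1{20}\ \text{ for all } j\le h. \tag{14}
$$

Soundness at $h$ implies soundness at every earlier step.

Let $X$ count the pairs $(t,h)$ such that episode $t$ is live at step $h$ and either is not sound at $h$ or has an inaccurate context there. Lemmas 5–7 hold for every realization of the keys and the interaction. Put $\sigma=1/(10L)$.

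**Lemma 5.** *Suppose episode $t$ is sound at $h$ and $w^t_h\ge1/4$.*

*(a) There is a cell of step $h$, mature in episode $t$, whose contexts all satisfy $\|c-u^t\|_{h+1}\le\sigma$.*

*(b) If $X<N$, there is an episode $t'<t$ that is sound at $h$ and satisfies $\|u^{t'}-u^t\|_{h+1}\le\sigma$.*

*Proof.* By (6), (14) and Lemma 3,

$$
\gamma^t_h\ge\frac18-\frac1{2M}>\varepsilon+\frac1{20}\ge\alpha^t_h+f^t_h .
$$

So some cleared joint action has an accurate context and uses no key of an immature cell. By Lemma 3, this context is not inconsistent. The action must therefore be cleared by the key of a mature cell $B$. In particular, $B$ contains a context that is accurate for $\pi^t$.

By Lemma 1 and (7), every $c\in B$ satisfies

$$
\|c-u^t\|_{h+1}\le5G/R+(2H+1)\varepsilon .
$$

If $X<N$, then at least one of the first $N$ visits to $B$ is not counted by $X$. That visit occurred in an episode $t'<t$ that is sound at $h$, with an accurate context $c'\in B$. By (7), $\|c'-u^{t'}\|_{h+1}\le(2H+1)\varepsilon$. Both claims now follow from

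$$
5G/R+2(2H+1)\varepsilon\le3H^2\varepsilon=\sigma .\qquad∎
$$

**Lemma 6.** *Suppose $X<N$, episode $t$ is sound at $h$, and $w^t_h\ge1/2$. Then some episode $t'$ is sound at $h$ and satisfies*

$$
\|u^{t'}-u^t\|_{h+1}\le\frac3L,\qquad \|u^{t'}-u^t\|_h\ge\frac15 .
$$

*Proof.* Start from $t_0=t$ and apply Lemma 5(b) for as long as the current episode has $w_h\ge1/4$. This gives a finite sequence $t_0>t_1>\cdots$ of episodes that are sound at $h$, and the last one has $w_h<1/4$. Their signatures $x^k=u^{t_k}$ satisfy $\|x^k-x^{k-1}\|_{h+1}\le\sigma$.

By (7), the first and last signatures differ in coordinate $(h,h)$ by at least $1/4-2/40=1/5$. Let $k^*\ge1$ be the first index with $\|x^{k^*}-x^0\|_h\ge1/5$. We claim that

$$
\|x^{k^*-1}-x^0\|_{h+1}\le2/L. \tag{15}
$$

Otherwise, some coordinate $(j+1,l)\in I_{h+1}$ crosses an interval of length $2/L$ along $x^0,\dots,x^{k^*-1}$, in increments of at most $\sigma$. It passes within $\sigma$ of a point where $\psi=0$ and of a point where $\psi=1$. Since $L\sigma=1/10$, there are indices $k,k'<k^*$ with

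$$
\psi(x^k_{j+1,l})\le\tfrac1{10},\qquad \psi(x^{k'}_{j+1,l})\ge\tfrac9{10}.
$$

We have $(j,l)\in I_h$, and both signatures have $\mathrm{def}_h\le1/10$ by (7). Hence $x^k_{j,l}\le1/5$ and $x^{k'}_{j,l}\ge4/5$. But both numbers are within $1/5$ of $x^0_{j,l}$, by the choice of $k^*$. This is a contradiction.

Thus (15) holds, and $t'=t_{k^*}$ has the required properties. ∎

**Lemma 7.** *If $X<N$, then no episode is sound at step $H$.*

*Proof.* We prove the following statement by induction on $k=0,\dots,D$.

> If episode $t$ is sound at a step $h>3D(k+1)$, then there are $2^k$ distinct cells of steps before $h$, each visited at least $N$ times, all of whose contexts satisfy $\|c-u^t\|_h\le(3k+1)/L$.

For such $t$ and $h$, some $j\in\{h-3D,\dots,h-1\}$ has $w^t_j\ge1/2$. Otherwise (4) would give $p^t_h\le(3/4)^{3D}<2^{-D}$, contrary to (14). Episode $t$ is sound at $j$, and $I_h\subseteq I_{j+1}$.

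For $k=0$, apply Lemma 5(a) at step $j$.

For $k\ge1$, let $t'$ be the episode given by Lemma 6 at step $j$. Since $j>3Dk$, the induction hypothesis applies to both $t$ and $t'$ at $j$. It gives two families of $2^{k-1}$ cells. In the norm $\|\cdot\|_j$, their contexts lie within $(3k-2)/L$ of $u^t$ and of $u^{t'}$, respectively. The families are disjoint, because

$$
\frac{2(3k-2)}L<\frac15\le\|u^{t'}-u^t\|_j .
$$

In the norm $\|\cdot\|_h$, all their contexts lie within $(3k-2)/L+3/L$ of $u^t$. This completes the induction.

An episode that is sound at $H=3D(D+1)+1$ would therefore give $2^D$ cells with at least $N$ visits each. Each episode visits at most $HG$ cells. By (2), the number of cells with at least $N$ visits is at most

$$
THG/N\le KHG\le2^{D/2}HG<2^D
$$

for large $D$. This is a contradiction. ∎

**Proof of Theorem 1.** Let $\overline{\mathrm{Reg}}$ be the regret averaged over the keys.

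Condition on the keys, the history before episode $t$, and $\pi^t$. These determine whether episode $t$ is sound at $h$. Considering each of the three ways in which (14) can fail, the probability that $(t,h)$ is counted by $X$ is at most

$$
2^{-D}+\frac{M\,\mathrm{Gap}(\pi^t)}\Delta+20\sum_{j\le h}p^t_jf^t_j+p^t_h\alpha^t_h .
$$

By (5), the last term is at most $M\,\mathrm{Gap}(\pi^t)/\Delta$. Summing over $t$ and $h$, and using Lemma 4 and $T\le2^{D/2}N$, we obtain for large $D$

$$
\mathbb EX\le HT2^{-D}+20HF+\frac{2HM}\Delta\overline{\mathrm{Reg}}\le\frac N8+\frac{2HM}\Delta\overline{\mathrm{Reg}} .
$$

Suppose that $\overline{\mathrm{Reg}}\le N\Delta/(16HM)$. Then $\mathbb EX\le N/4$, so $\Pr(X\ge N)\le1/4$.

Let $Y$ count the episodes with $\mathrm{Gap}(\pi^t)\le\delta/(2M)$. By Lemma 2, each of them has $p^t_H\ge1/2$, and so satisfies the first two conditions of (14) at $H$. On the event $X<N$, Lemma 7 forces the third condition to fail. Each such episode then has $\sum_hp^t_hf^t_h\ge1/40$. Therefore

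$$
\mathbb EY\le T\Pr(X\ge N)+40F\le\frac T4+40\cdot2^{-D}T\le\frac T2 .
$$

All gaps are nonnegative, so $\overline{\mathrm{Reg}}\ge T\delta/(4M)$.

In either case, (2) gives

$$
\overline{\mathrm{Reg}}\ \ge\ \min\Big\{\frac{N\Delta}{16HM},\ \frac{T\delta}{4M}\Big\}\ \ge\ \frac{\sqrt{KT}}{128HM}.
$$

Some choice of keys attains at least this average. The first statement follows because $\sqrt{KT}=\min\{T^{2/3},2^{D/4}\sqrt T\}$ and $HM=O(D^{40})$. The second follows from Proposition 1 below, since $8Hm=O(D^{14})$. ∎

**Proof of Corollary 1.** For the lower bound, apply the second statement of Theorem 1 with $D=\lfloor c_1\Lambda^{1/12}\rfloor$, for a small absolute constant $c_1>0$.

For the upper bound, (U1) with $p=1/T$ gives the $\sqrt T$ term. For the other term, run (U2) with $\epsilon=T^{-1/3}$ and $p=1/T$, and deploy its output in any remaining episodes. Every gap is at most $H$, so the regret is at most $\mathrm{poly}(\Lambda,\log T)\,T^{2/3}$. The learner uses whichever method has the smaller bound.

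Guarantee 1 contradicts the lower bound at $\Lambda=\lceil\log_2T\rceil^{13}$ as $T\to\infty$. Guarantee 3 implies guarantee 1 by summation.

For guarantee 2, let the additive term be at most $e^{P(\Lambda)}$ for a polynomial $P(\Lambda)\ge\Lambda$, and take $T=\lceil e^{2P(\Lambda)}\rceil$. The guarantee becomes $\mathrm{poly}(\Lambda)\sqrt T$, while the lower bound is $\Lambda^{-C}2^{\Lambda^{1/13}}\sqrt T$. These are incompatible for large $\Lambda$. ∎

**Proposition 1.** *Let $\eta=1/(8Hm)$. Each relay game has a counterpart with horizon $H+1$, $m+2$ states, and deterministic rewards that do not depend on the keys. Any learner for the counterparts yields a learner for the relay games whose regret is exactly $1/\eta$ times as large.*

*Proof.* Add a state $\mathrm{pay}_i$ for each player $i$. This state pays $1$ to player $i$ and leads to the dead state. All other rewards are zero.

Let $\bar r_{i,h}(a)$ be the mean reward in the relay game. From the live state at step $h\le H$, the counterpart stays live with probability $q_h(a)$, moves to $\mathrm{pay}_i$ with probability $\eta\bar r_{i,h}(a)$, and otherwise moves to the dead state. These probabilities are valid because $1-q_h(a)\ge1/(8H)$ by (4).

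Only actions in the live state at steps $1,\dots,H$ matter. Every expected return, with or without a deviation, is multiplied by $\eta$. Hence so is every gap.

It remains to simulate the counterpart from the relay game without knowing the keys. When the relay game moves from live to dead at step $h$ with realized rewards $r_{i,h}$, report $\mathrm{pay}_i$ with probability $\eta r_{i,h}/(1-q_h(a))$, and otherwise report the dead state. The function $q_h$ is known, and the rewards are independent of the transition given $a$. The reported state therefore has the required law. The rest of the episode does not depend on the keys and can be generated directly. ∎
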